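# The Optimal Number of Pricing Experiments under a Separable Representative Consumer Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many pricing experiments are needed to price $n$ products to within $\epsilon$ of the optimal profit, when market shares follow an unknown separable representative consumer model. We assume that the perturbation functions are strictly convex with continuous, $D$-Lipschitz derivatives ($1\le D\le\infty$), and that prices in the known range $[0,1]$ can induce every share vector. Experiments may be adaptive, and prices face no side constraints. For small $\epsilon$, the minimax number of experiments is

$$\Theta\big(\epsilon^{-1}\log(1+\min\{n,D,1/\epsilon\})\big).$$

It therefore grows logarithmically with the number of products and then stops growing. The earlier guarantee, obtained by identifying the model from random experiments, uses at least $(n+1)^{1/\epsilon^2}$ of them. Our policy is deterministic, needs no concavity of profit, and tolerates share errors up to a small multiple of $\epsilon/D$, provided no sales are recorded where demand is zero. The lower bound holds for randomized policies with exact observations. For finite $D$, the number of sampled customers required is also bounded independently of $n$.

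*Key words:* Representative Consumer Model, Pricing Experiments, Minimax Lower Bound, Sample Complexity

## 1. Introduction

A seller can learn about demand by posting trial prices and recording the resulting market shares. Each trial occupies a store or a selling period, so trials are scarce, particularly for a long product line. How many are needed before $n$ substitutable products can be priced to within $\epsilon$ of the optimal profit?

Yan et al. (2022) study this question under the separable representative consumer model (SRCM). They identify the model from random experiments and then optimize the fitted objective. In the most favorable case, their Theorems 4 and 5 use $O(\lceil\epsilon^{-2}\rceil(n+1)^{\lceil 1/\epsilon^2\rceil}\log(n+1))$ experiments. The fitted objective then has error at most $4D\sqrt{2n(n\epsilon_S^2+\epsilon^2)}$, where $D$ is a Lipschitz constant and $\epsilon_S$ bounds the observation error.

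One might expect the true requirement to be at least linear in $n$. There are $n+1$ unknown functions, profit can have many local maxima, and an experiment shows at most one product at a share above one half. We show that, in the worst case, pricing any number of products takes only a factor of order $\log(1/\epsilon)$ more experiments than pricing one, and that this factor is necessary.

### 1.1. The Model and the Experiments

Products are indexed by $1,\dots,n$ and the outside option by $0$. Unit costs $w_j\in[0,1]$ are known. At prices $p$, the share vector $x(p)$ solves

$$\max_{x\in\Delta_n}\ -\sum_{j=1}^n p_jx_j-\sum_{j=0}^n C_j(x_j),\qquad \Delta_n=\Big\{x\in\mathbb R_+^{n+1}:\sum_{j=0}^n x_j=1\Big\}.\tag{1}$$

As in Yan et al. (2022), base utilities are absorbed into the unknown functions $C_j$, and price sensitivity is normalized to one. Profit is $\sum_{j\ge1}(p_j-w_j)x_j(p)$, and $\Pi^*$ denotes its maximum.

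**Assumption 1.** Each $C_j'$ is continuous and strictly increasing on $[0,1]$, and $0\le C_0'(a)-C_j'(b)\le1$ for all $a,b\in[0,1]$ and $j\ge1$.

**Assumption 2.** Each $C_j'$ is $D$-Lipschitz for a known $D\in[1,\infty]$. The value $D=\infty$ imposes no restriction.

**Assumption 3.** An experiment at $p\in[0,1]^n$ returns a vector $\hat x\in\Delta_n$ with $\|\hat x-x(p)\|_\infty\le\epsilon_S$, and $\hat x_j=0$ whenever $x_j(p)=0$.

A *policy* chooses experiments one at a time, using earlier observations, and then recommends a price vector. Throughout, $\kappa=\min\{n,D,1/\epsilon\}$, and all implied constants are universal.

*Remark 1.* The lower inequality in Assumption 1 corresponds to the surjectivity assumption of Yan et al. (2022). The upper inequality supplies a known price ceiling, which sets the unit for $\epsilon$. Like their Lipschitz assumption, it excludes unbounded derivatives such as that of the logit model. The last condition in Assumption 3 holds automatically for empirical purchase frequencies.

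Under these assumptions, we make three contributions.

- We give a deterministic policy that loses at most $\epsilon$ in profit after $O(\epsilon^{-1}\log(1+\kappa))$ experiments, provided $\epsilon_S\le\epsilon/(2500D)$ (Theorem 1). The guarantee concerns the true profit at the recommended prices.
- We show that, for small $\epsilon$, every policy needs $\Omega(\epsilon^{-1}\log(1+\kappa))$ experiments, even with randomization and exact data (Theorem 2).
- For finite $D$, we show that $D^2/\epsilon^3$ independent customers suffice for every $n$, up to logarithmic factors (Corollary 1).

Section 2 discusses earlier work, and Section 3 derives the structure of optimal solutions. Sections 4 and 5 give the upper and lower bounds. The longer proofs are in Appendix A.

## 2. Literature Review

### 2.1. Identification of the Choice Model

The SRCM arises as the marginal distribution model of Natarajan et al. (2009) and Mishra et al. (2014), and it extends the additive perturbed utility model of Fudenberg et al. (2015). Allen and Rehbeck (2019) study identification of perturbed utility models. Ruan et al. (2022) characterize the assortment data that the marginal distribution model can represent. Their characterization uses the fact that the share of one product orders the unobserved Lagrange multipliers of different experiments. The same fact underlies Theorem 2 of Yan et al. (2022), and we borrow it for calibration.

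Yan et al. (2022) give the only earlier bound we know on the number of experiments for pricing under this model. Their design is nonadaptive and estimates the entire objective. Ours is adaptive and seeks only good prices. For parametric models, logarithmically many experiments can recover sparse elasticity matrices (Li et al. 2015) or the nests of a nested logit model (Yu et al. 2026).

### 2.2. Pricing with Queries

Kleinberg and Leighton (2003) and Paes Leme et al. (2023) study a single product. The latter show that $\tilde\Theta(\epsilon^{-3})$ purchase decisions are necessary and sufficient for general bounded valuations. Roth et al. (2016) learn prices for several goods in polynomially many queries when profit is concave in the purchased bundle. Ji et al. (2018) treat separable valuations without concavity of profit by scanning all goods at once. That method is unavailable here, because shares must sum to one.

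In share space, our problem resembles the ex ante relaxation of unit-demand pricing (Alaei 2014). For that relaxation, with arbitrary bounded valuations, Teng and Wang (2025) prove that $\Omega(n^2/\epsilon^3)$ single-item binary queries are needed. Their feedback model differs from ours.

Our lower bound follows these single-product and ex ante results in hiding small perturbations in equal-revenue curves. The additional step is to spread them over many scales of market share and to charge each experiment for the share it uses.

## 3. Pricing with a Separable Representative Consumer

Write $X=\sum_{j\ge1}x_j$ for total sales and $m=p-w$ for margins. Define

$$V_j(s)=C_0'(1)-C_j'(s)-w_j,\qquad \Lambda(s)=C_0'(1)-C_0'(1-s).$$

Each $V_j:[0,1]\to[-1,1]$ is strictly decreasing. We call $V_j(s)$ the *level* of product $j$ at share $s$. The function $\Lambda:[0,1]\to[0,1]$ is strictly increasing, with $\Lambda(0)=0$.

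Let $S_j$ and $F$ be the inverses of $V_j$ and $\Lambda$, extended continuously to the real line by the constants $0$ and $1$. For $0<s\le1$,

$$S_j(q)\ge s\iff V_j(s)\ge q,\qquad F(\lambda)\ge s\iff\lambda\ge\Lambda(s).$$

For a set $A$ of products, put $S_A=\sum_{j\in A}S_j$ and $x(A)=\sum_{j\in A}x_j$. We allow prices in $\mathbb R\cup\{+\infty\}$, with $+\infty$ meaning that the product is not offered. Part (iii) below shows that this is harmless.

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(i) Let $\lambda(m)$ be the least $\lambda\ge0$ with $\sum_jS_j(m_j+\lambda)\le F(\lambda)$. Demand at margins $m$ satisfies*

$$x_j=S_j(m_j+\lambda(m)),\qquad X=F(\lambda(m)).$$

*If $m'\ge m-t\mathbf 1$ and $t\ge0$, then $\lambda(m')\le\lambda(m)+t$.*

*(ii) Let $\Pi(x)=\sum_{j\ge1}x_jV_j(x_j)-X\Lambda(X)$. Profit at $p$ is at most $\Pi(x(p))$, and $\Pi^*=\max_{x\in\Delta_n}\Pi(x)$.*

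*(iii) If some price is nonpositive, then $X=1$. Without knowing the model, one can replace any price vector by a vector in $[0,1]^n$ with the same demand and no smaller profit.*

*(iv) If $D<\infty$, an observation at margins $m$ is the exact demand at some $\tilde m$ with $|\tilde m_j-m_j|\le2D\epsilon_S$ for every offered product.*

Fix a maximizer $x^*$ of $\Pi$, and let

$$q_j^*=V_j(x_j^*),\qquad Y(\tau)=\sum_{j:\,q_j^*\le\tau}x_j^*.$$

If the optimum sells some share at a low level, then no other product can be a much better place for that share. The next result makes this precise.

**Proposition 1.** *If $0<s\le Y(\tau)$, then every product $j$ satisfies*

$$s\,(V_j(s)-\tau)\le2x_j^*.\tag{2}$$

*If $Y(\tau)>0$ and $D<\infty$, then also*

$$V_j(0)-\tau\le2Dx_j^*.\tag{3}$$

*Proof:* Suppose $q_j^*>\tau$ and $0<t\le Y(\tau)$. Move share $t$ to product $j$ from products with $q_i^*\le\tau$. Their levels can only rise, so their terms in $\Pi$ fall by at most $t\tau$ in total. Since $X$ is unchanged, optimality gives

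$$(x_j^*+t)\big(V_j(x_j^*+t)-\tau\big)\le x_j^*(q_j^*-\tau).\tag{4}$$

Note that $Y(\tau)>0$ implies $\tau\ge-1$. Thus (2) is immediate if $s\le x_j^*$ or $V_j(s)\le\tau$. Otherwise $q_j^*>\tau$, and (2) follows from (4) with $t=s-x_j^*$.

For (3), substitute $V_j(x_j^*+t)\ge q_j^*-Dt$ in (4), cancel, divide by $t$, and let $t\downarrow0$. This gives $q_j^*-\tau\le Dx_j^*$, which also holds when $q_j^*\le\tau$. Finally, $V_j(0)\le q_j^*+Dx_j^*$. Q.E.D.

Summing (2) over products explains the rate. On a grid of levels with spacing $\epsilon$, only about $1/(s\epsilon)$ product–level pairs matter at shares near $s$. One experiment has room for about $1/s$ of them. Each dyadic range of shares should therefore cost about $1/\epsilon$ experiments, whatever the value of $n$.

## 4. An Adaptive Approach to Price Optimization

**Theorem 1.** *Let $0<\epsilon\le1$. Suppose Assumptions 1–3 hold with $\epsilon_S\le\epsilon/(2500D)$, which means exact observations if $D=\infty$. There is a deterministic policy that uses $O(\epsilon^{-1}\log(1+\kappa))$ experiments and recommends prices with profit at least $\Pi^*-\epsilon$.*

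Set

$$h=1/\lceil30/\epsilon\rceil,\qquad \eta=h/5,\qquad \delta=h/40.$$

Since $h\ge\epsilon/31$, Lemma 1 shows that each observation is the exact demand at margins $\tilde m$ within $\delta$ of those posted. Its multiplier $\tilde\lambda=\lambda(\tilde m)$ is within $\delta$ of $\lambda(m)$. When discussing an experiment, we write $x$ and $X$ for the observed values. We assume $n\ge2$ until the proof of Theorem 1.

### 4.1. Calibration Problem

The seller controls margins, but shares depend on $m_j+\lambda$, and $\lambda$ is hidden. We first learn to read $\lambda$ from total sales.

**Lemma 2.** *With $O(1/h)$ experiments, one can construct a nonnegative, nondecreasing, left-continuous function $\hat\Lambda$ with $|\hat\Lambda-\Lambda|\le7\delta$ on $[0,1]$.*

To *probe* a set of products at levels $q_j$ with *target* $s\in(0,1]$, offer only those products, at margins $q_j-\hat\Lambda(s)$.

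**Lemma 3.** *For the offered products, a probe satisfies:*

*(a) If $X\ge s$, then $x_j\le S_j(q_j-\eta)$.*

*(b) If $X<s$, then $x_j\ge S_j(q_j+\eta)$.*

*(c) If $X<s\le\sum_jS_j(q_j-8\eta)$, then $x_j\le S_j(q_j-2h)$.*

*Proof:* Put $\theta=\tilde\lambda-\Lambda(s)$, so that $X\ge s$ exactly when $\theta\ge0$. We have $x_j=S_j(\tilde q_j+\theta)$ with $|\tilde q_j-q_j|\le8\delta=\eta$. This proves (a) and (b). In (c), $\theta\le-9\eta$ would force $X\ge s$. Hence $\tilde q_j+\theta>q_j-10\eta=q_j-2h$. Q.E.D.

### 4.2. Exploration Problem

We scan levels from high to low, measuring products in batches. An accurate probe needs a target close to total demand at the chosen levels, which is unknown. Bisection would cost an extra logarithmic factor. We avoid it by offering each batch together with products that are already known to be price sensitive, and which absorb the error in the target.

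**Definition 1.** A *buffer of size $\rho$* is a triple $(A,u,a)$, where $A$ is a set of products, $0\le a\le1/2$, and

$$S_A(u-\eta)\le a,\qquad S_A(u-8\eta)\ge a+\rho.$$

A *certificate* is a triple $(j,s,q)$ with $S_j(q)\ge s$.

**Lemma 4.** *With $O(1/h)$ probes, one can construct buffers of size $h/10$ on $\{1\}$ and on $\{2\}$.*

A batch that overwhelms its buffer must itself be more price sensitive, and it supplies a larger buffer. The scan below exploits this. It also gives each dyadic range of shares its own budget.

Let $s_0$ be the largest power of two not exceeding $1/(32\kappa)$. The *classes* are the intervals $[s,2s)$ for $s=s_0,2s_0,\dots,1/4$.

**The scan.** Start with $z_j=0$ for all $j$, all classes open, and the two buffers of Lemma 4, with $\rho=h/10$. For $\ell=1,1-h,\dots,-1-h$, declare every unretired product *pending* and repeat the following round.

1. Permanently retire each pending product with $z_j\ge1/2$ or with $z_j$ in a closed class. If no product remains pending, go to the next level.

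2. Choose one of the two buffers, $(A,u,a)$, for which the set $P$ of pending products outside $A$ is nonempty. If $z(P)<1/8$, let $B=P$. Otherwise let $B\subseteq P$ be either a singleton with $z(B)\ge1/8$ or a set with $1/8\le z(B)\le1/4$. Save $b_j=z_j$ for $j\in B$.

3. Do the following at most six times. Probe $A$ at level $u$ and $B$ at level $\ell$, with target $s=a+\min\{z(B)+\rho,1/2\}$. For $j\in B$, replace $z_j$ by $\max\{z_j,x_j\}$ and record $(j,z_j,\ell-2h)$. If $X<s$, stop with a *success*. Otherwise, if $z(B)\ge1/2$, stop with an *overflow*. Six probes with neither outcome constitute a *surge*.

4. After a success, each $j\in B$ ceases to be pending and logs the *load* $b_j$. Close a class $[s,2s)$ once more than $14/(sh)$ loads have been logged in it.

5. After a surge, call $z_j-b_j$ the *gain* of $j\in B$. If some gain is at least $2\rho$, store one such product as a singleton. Otherwise, split the products with positive gain into two sets, each with total gain at least $2\rho$, and store both. A set $A'$ is stored as $(A',\ell+7\eta,b(A'))$. Once two disjoint sets have been stored at the current $\rho$, make them the buffers and double $\rho$.

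Terminate immediately when $Z:=\sum_jz_j$ reaches $1/h$, or after $\lceil Kh^{-1}\log(1+\kappa)\rceil$ probes, where $K$ is a universal constant.

**Proposition 2.** *For sufficiently large $K$, the following hold, with $z$, $Z$ and $\ell$ denoting their final values.*

*(i) Every recorded triple is a certificate. If $0<s\le z_j$, some recorded $(j,s',q)$ has $s'\ge s$ and $q\ge\max\{V_j(s)-4h,\ \ell-2h\}$.*

*(ii) If $0<s\le Y(\tau)$, at most $14/(sh)$ pairs $(j,q)$ satisfy $z_j\ge s$, $q\in h\mathbb Z$ and $\tau-5h\le q\le V_j(s)$.*

*(iii) Let $I=\{i:z_i<\min\{x_i^*,1/2\}\}$. Either $x^*(I)<h$, or else $Z\ge1/h$ and $q_i^*<\ell+2h$ for all $i\in I$.*

### 4.3. Price Optimization

A *plan* is a vector $y\in\mathbb R_+^n$ with total $\bar y\le1$, together with a recorded certificate $(j,s_j,q_j)$, $s_j\ge y_j$, for each product with $y_j>0$. Its *value* is

$$\sum_jy_jq_j-\bar y\,\hat\Lambda(\bar y).$$

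There are finitely many certificates, and the value is upper semicontinuous in $y$. Hence a best plan exists.

Proposition 2(iii) says that the products the scan missed either hardly matter or have plentiful substitutes. One further search handles a possible product with optimal share above one half.

**Proposition 3.** *After $O(1/h)$ further probes, the best plan has value at least $\Pi^*-25h$.*

It remains to turn a plan into prices. Small price errors can divert a large share toward products with low margins. We control this with a common floor on margins, in the spirit of the threshold prices of Chawla et al. (2010).

**Proposition 4.** *Given a plan, $O(1/h)$ experiments suffice to find prices whose profit is at least the value of the plan minus $5h$.*

*Proof:* If $\bar y=0$, offer nothing. Otherwise, offer only products with $y_j>0$, and set

$$r_j=q_j-\hat\Lambda(\bar y)-2h,\qquad m_j(t)=\max\{r_j,t\}.$$

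Try $t=0,h,2h,\dots$ until observed total sales are below $\bar y$. This happens at some $t_1\le1+h$, and then $\lambda(m(t_1))\le\Lambda(\bar y)+\delta$.

Recommend $m'=m(t_1-h)-\delta\mathbf 1$. Thus $m_j'=\max\{r_j-\delta,f\}$, where $f=t_1-h-\delta\ge-2h$. Let $x'$ be the true demand at $m'$.

By Lemma 1(i), $\lambda(m')\le\Lambda(\bar y)+h+2\delta$. If $r_j-\delta>f$, then $m_j'+\lambda(m')\le q_j-h+8\delta\le q_j$, so $x_j'\ge y_j$.

If $f\ge0$, the experiment at $t_1-h$ was performed. It showed total sales of at least $\bar y$ at margins $\tilde m\ge m'$, so $X'\ge\bar y$. For either sign of $f$, it follows that $fX'\ge f\bar y-2h$. The profit is therefore

$$fX'+\sum_j(r_j-\delta-f)^+x_j'\ \ge\ \sum_j(r_j-\delta)y_j-2h,$$

which is at least the value of the plan minus $5h$. Q.E.D.

*Proof of Theorem 1:* For $n\ge2$, combine Lemmas 2 and 4 with Propositions 2–4. The loss is at most $30h\le\epsilon$.

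For $n=1$, post the prices $k\delta$ for $0\le k\le1/\delta$, and let $y_k$ be the observed share. Choose $k$ to maximize $((k-1)\delta-w_1)^+y_k$, and recommend $\max\{(k-1)\delta,w_1\}$. Since $x_1((k+1)\delta)\le y_k\le x_1((k-1)\delta)$, the loss is at most $3\delta$. Q.E.D.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $D<\infty$, and customers choose independently with probabilities $x(p)$. For $\epsilon,\gamma\in(0,1)$, a total of*

$$O\big(D^2\epsilon^{-3}\log(1+\kappa)\log(2/(\epsilon\gamma))\big)$$

*customers suffices to obtain profit at least $\Pi^*-\epsilon$ with probability at least $1-\gamma$.*

*Proof:* The empirical distribution function of $N$ independent draws has uniform error above $t$ with probability at most $2e^{-2Nt^2}$ (Massart 1990). Each share is a difference of two values of a distribution function. Hence an experiment with $N$ fresh customers violates Assumption 3 with probability at most $2e^{-N\epsilon_S^2/2}$.

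Let $T$ be the bound in Theorem 1, and allow at most $T$ experiments. Take $\epsilon_S=\epsilon/(2500D)$ and $N=\lceil2\epsilon_S^{-2}\ln(2T/\gamma)\rceil$, and apply a union bound. Q.E.D.

## 5. A Matching Lower Bound

**Theorem 2.** *There are universal constants $c,\epsilon_0>0$ with the following property. Let $n\ge1$, $D\in[1,\infty]$ and $0<\epsilon\le\epsilon_0$. Suppose costs are zero and observations are exact. Consider a possibly randomized policy that uses at most $T$ experiments. If it earns at least $\Pi^*-\epsilon$ with probability at least $1/2$ on every model satisfying Assumptions 1 and 2, then*

$$T\ge c\,\epsilon^{-1}\log(1+\kappa).$$

The hard instances have $\nu$ relevant products. Each earns the same revenue at every share between $1/(8\nu)$ and $1/4$, apart from rare bumps of height proportional to $\epsilon$. Checking for a bump at share $s$ occupies a fraction of order $s$ of the market. The possible locations have total weight of order $\epsilon^{-1}\log(2\nu)$, and a successful policy must inspect a constant fraction of this weight.

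## 6. Concluding Remarks

Under Assumptions 1 and 2, Theorems 1 and 2 determine the number of experiments needed for near-optimal pricing up to a universal constant, simultaneously in $n$, $D$ and small $\epsilon$. The saving over identification comes from substitution. When many products can sell a given share at a high level, the low-level parts of their demand curves need not be explored.

The policy relies on adaptivity and on the freedom to price products out of the market. The optimal rates for nonadaptive designs and for constrained prices remain open. We have counted experiments rather than computation, and we do not claim that the dependence on $D$ in Corollary 1 is optimal.

## Appendix A: Proofs

### Proof of Lemma 1

(i) By continuity and $F(0)=0$, the number $\lambda=\lambda(m)$ exists and satisfies its defining inequality with equality. Up to a constant, the objective in (1) equals

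$$\sum_{j\ge1}\int_0^{x_j}(V_j(s)-m_j-\lambda)\,ds+\int_0^X(\lambda-\Lambda(s))\,ds.$$

The stated shares maximize every term, and the maximizer is unique by strict concavity. If $m'\ge m-t\mathbf 1$, then $\lambda(m)+t$ satisfies the defining inequality for $m'$.

For the other parts, put $p_0=0$. The optimality conditions of (1) say that $x$ is the demand exactly when every alternative with $x_j>0$ minimizes $p_j+C_j'(x_j)$ over $j=0,\dots,n$.

(ii) If $x_j>0$, part (i) gives $m_j\le V_j(x_j)-\Lambda(X)$. Conversely, the prices $p_j=C_0'(x_0)-C_j'(x_j)\in[0,1]$ induce $x$ and earn $\Pi(x)$.

(iii) By the optimality conditions and Assumption 1, a nonpositive price forces $x_0=0$, and $p_j\ge1$ forces $x_j=0$. If the smallest price is negative, raise all prices equally until it is zero. The new demand has $x_0=0$, so it is also optimal at the original prices. Then lower every price above one to one. Neither operation changes demand or reduces profit.

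(iv) Set $\tilde p_j=p_j+C_j'(x_j)-C_j'(\hat x_j)$ for $j=0,\dots,n$. The support of $\hat x$ is contained in that of $x$, so $\hat x$ satisfies the optimality conditions at $\tilde p$. Subtract $\tilde p_0$ from all coordinates. Q.E.D.

### Proof of Lemma 2

Let $v=V_1(0)$. Offer product 1 alone at margins $2,2-\delta,2-2\delta,\dots$, and let $\hat v$ be the first margin at which it sells. It sells exactly when $\tilde m_1<v$, so $|\hat v-v|\le2\delta$.

Next offer products 1 and 2 at

$$m_1=\hat v-k\delta,\qquad m_2=2-i\delta,$$

starting from $k=i=0$. Stop if $X=1$. Otherwise, increase $i$ by one if $x_1>0$, and increase $k$ by one if $x_1=0$.

Put $e=\lambda(m)-k\delta$. Initially $0\le e\le2\delta$. By Lemma 1(i), increasing $i$ raises $e$ by an amount in $[0,\delta]$, and increasing $k$ lowers it by an amount in $[0,\delta]$.

We have $x_1>0$ exactly when $\tilde m_1+\tilde\lambda-v<0$, and this quantity is within $4\delta$ of $e$. Thus $i$ increases only when $e<4\delta$, and $k$ increases only when $e\ge-4\delta$. Throughout the walk, therefore, $|e|\le5\delta$ and $|\tilde\lambda-k\delta|\le6\delta$.

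While $X<1$, we have $\tilde\lambda<1$ and, by Lemma 1(iii), $\tilde m_2>-1$. Both counters are therefore $O(1/\delta)$.

Define $\hat\Lambda(s)$ as the value of $k\delta$ at the first experiment of the walk with $X\ge s$. This function is nonnegative, nondecreasing and left-continuous. At that experiment, $\Lambda(s)\le\tilde\lambda\le k\delta+6\delta$. The preceding experiment has $X<s$, which gives $\Lambda(s)>(k-1)\delta-6\delta$. If there is no preceding experiment, then $k\delta=0\le\Lambda(s)$. Q.E.D.

### Proof of Lemma 4

Let $\rho=h/10$ and $i\in\{1,2\}$. Probe product $i$ alone at level $\ell$ with target $s$, starting from $\ell=1$ and $s=\rho$. If $X\ge s$, increase $s$ by $\rho$. Otherwise, decrease $\ell$ by $h$. Stop after two increases at the same level.

By Lemma 3(b), $X<s$ is impossible at $\ell=-1-h$. The procedure therefore stops after $O(1/h)$ probes. Let $\ell$ be its last level and $a$ the target on arrival there. Then $a\le(2/h+2)\rho\le1/2$.

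Lemma 3(b) at the preceding level gives $S_i(\ell+6\eta)\le a$, an inequality that is trivial if $\ell=1$. Lemma 3(a) at the last probe gives $S_i(\ell-\eta)\ge a+\rho$. Hence $(\{i\},\ell+7\eta,a)$ is a buffer. Q.E.D.

### Proof of Proposition 2

**Part (i).** We show by induction that the two buffers are valid and disjoint, and that every product pending at level $\ell$ satisfies

$$S_j(\ell+h+\eta)\le z_j\le S_j(\ell-h).\tag{5}$$

This holds initially. Disjointness ensures that a buffer can be chosen in Step 2. Consider a probe in Step 3. By (5),

$$S_A(u-8\eta)+S_B(\ell-8\eta)\ge a+\rho+z(B)\ge s.$$

If $X<s$, Lemma 3(b,c) shows that the updated values on $B$ satisfy

$$S_j(\ell+\eta)\le z_j\le S_j(\ell-2h).\tag{6}$$

This is (5) for the next level.

If $X\ge s$, Lemma 3(a) gives $x_j\le S_j(\ell-\eta)$ on $B$, so (5) is preserved. It also gives $x(A)\le a$, and hence $x(B)\ge s-a$. The probe therefore causes an overflow or increases $z(B)$ by at least $\rho$.

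In a surge, the total gain is thus at least $6\rho$. If every gain is below $2\rho$, greedy selection yields a set with gain in $[2\rho,4\rho)$, so the split in Step 5 exists. Every product with positive gain satisfies

$$S_j(\ell+6\eta)\le b_j<z_j\le S_j(\ell-\eta).$$

Since $b(B)<1/2$, each stored triple is a buffer of size $2\rho$. This completes the induction and shows that all recorded triples are certificates.

Suppose $z_j$ first reaches $s$ at level $\ell'$. Just before that probe, (5) gives $S_j(\ell'+h+\eta)<s$, so $V_j(s)<\ell'+2h$. The certificate recorded at that probe has level $\ell'-2h$ and proves (i).

**Part (ii).** A probe increases $Z$ by at most one, so $Z\le2/h$. At most $2/(sh)$ products therefore have $z_j\ge s$. By (2), the number of pairs is at most

$$\sum_{j:\,z_j\ge s}\Big(\frac{(V_j(s)-\tau)^+}{h}+6\Big)\le\frac{2}{sh}+\frac{12}{sh}.$$

**Part (iii).** We first show that no $i\in I$ is retired. Otherwise, it is retired at some level $\ell'$ with $z_i$ in a closed class $[s,2s)$. Then $s\le z_i<x_i^*\le Y(q_i^*)$, and (5) gives $q_i^*<\ell'+2h$.

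Each load already in that class was logged by some product $j$ at a level $\ell''\ge\ell'$. By (5), it yields a pair $(j,\ell''-h)$ with $z_j\ge s$ and

$$q_i^*-3h<\ell''-h\le V_j(s).$$

These pairs are distinct, so (ii) bounds their number by $14/(sh)$. This contradicts closure of the class.

Consequently, (5) and (6) imply $q_i^*<\ell+2h$ for every $i\in I$, where $\ell$ is the final level. This proves (iii) if $Z\ge1/h$. The claim is also immediate if $X^*<h$.

In the remaining case, let $\tau$ be the least number with $Y(\tau)\ge h$. Let $\ell_0$ be the multiple of $h$ in $(\tau-2h,\tau-h]$, which is one of the scan's levels. We show that only $O(h^{-1}\log(1+\kappa))$ rounds can occur at levels $\ell\ge\ell_0$, with a constant independent of $K$.

*Surges.* At a fixed $\rho$, all surges except possibly the last store the same singleton, whose $z_j$ grows by at least $2\rho$ each time. There are at most $1/(2\rho)+1$ of them. A surge requires $6\rho<1/2$, and $\rho$ doubles from $h/10$. The total is $O(1/h)$.

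*Overflows.* Each overflow either increases $Z$ by at least $1/4$ or brings a single product to $z_j\ge1/2$ for the first time. There are at most $6Z=O(1/h)$.

*Successes with $b(B)<1/8$.* Such a success leaves no pending product outside its buffer. At most two occur before the level or the pair of buffers changes. The total is $O(1/h)$.

*Other successes.* Their number is at most eight times the sum of all loads. Each class receives total load at most $28/h+1$, including the round that closes it. There are $O(\log(1+\kappa))$ classes.

It remains to sum the loads below $s_0$. At most four levels lie in $[\ell_0,\tau+2h]$, and each contributes at most $Z\le2/h$. At a higher level, put $d=\ell-h-\tau>h$. By (5), a positive load satisfies $V_j(b_j)\ge\tau+d$. There are three cases.

- If $\kappa=n$, each level contributes at most $ns_0\le1$. The total is $O(1/h)$.
- If $\kappa=D$, then (3) shows that product $j$ logs a positive load at no more than $2Dx_j^*/h$ of these levels. The total is at most $2Ds_0/h=O(1/h)$.
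- If $\kappa=1/\epsilon$, then $b_j<s_0\le h\le Y(\tau)$, and (2) gives $b_j\le2x_j^*/d$. Each level contributes at most $2/d$. The resulting harmonic sum is $O(h^{-1}\log(1/h))=O(h^{-1}\log(1+\kappa))$.

Each round uses at most six probes. For large enough $K$, the probe limit is therefore not reached before level $\ell_0$ is complete. Since $Z<1/h$, the scan completes that level.

No product in $I$ is retired, so (6) gives $S_i(\ell_0+\eta)\le z_i<x_i^*$ for every $i\in I$. Thus $q_i^*<\ell_0+\eta<\tau$. By the choice of $\tau$, we conclude that $x^*(I)<h$. Q.E.D.

### Proof of Proposition 3

**The additional probes.** Consider the pairs $(j,q)$, with $q\in h\mathbb Z$, for which the scan recorded some $(j,s,q')$ with $s\ge1/2$ and $q'\ge q$. If there are any, keep the $28/h$ pairs with the largest $q$, and process each as follows.

Let $\Pi^\circ$ be the current best plan value. Allow product $j$ to use $(j,1,q)$ as a *provisional* certificate, and consider the resulting plans with value at least $\Pi^\circ+h$. If there are none, move to the next pair. Otherwise, let $s$ be the smallest $y_j$ among them. The minimum exists by upper semicontinuity, and it is positive by the definition of $\Pi^\circ$.

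Probe product $j$ alone at level $q+\eta$ with target $s$, and apply Lemma 3.

- If $X\ge s$, then $(j,s,q)$ is a certificate. Record it and repeat with the same pair. The best plan value has risen by at least $h$.
- If $X<s$, then $S_j(q+2\eta)<s$. Move to the next pair.

Since $0\le\Pi^\circ\le1$, this takes at most $29/h$ probes. At the end, the following holds for each kept pair.

**(∗)** A plan that uses $(j,1,q)$ with $y_j\le S_j(q+2\eta)$, and otherwise uses certificates from the scan, has value less than $\Pi^\circ+h$.

**A comparison plan.** Set $y_i=x_i^*$ for $i\notin I$ and $y_i=0$ for $i\in I$. If $0<y_i\le1/2$, Proposition 2(i) provides a certificate with level at least $q_i^*-4h$.

At most one product $j$ has $y_j>1/2$. For it, let $q$ be the multiple of $h$ in $(q_j^*-5h,q_j^*-4h]$, and use $(j,1,q)$ provisionally. Since $z_j\ge1/2$ and $V_j(1/2)\ge q_j^*$, Proposition 2(i) shows that $(j,q)$ was considered above. Proposition 2(ii), with $s=1/2$ and $\tau=q_j^*$, shows that it was kept. Also, $y_j\le S_j(q+2\eta)$.

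If $x^*(I)<h$, this plan has value at least

$$\sum_{i\notin I}x_i^*\big(q_i^*-5h-\Lambda(X^*)-7\delta\big)\ge\Pi^*-7h.$$

Otherwise $Z\ge1/h$, and we replace the missing share. Call product $k$ *available* if $z_k>0$ and $y_k\le2hz_k$. The other products have total $z$ at most $1/(2h)$, so the available ones have total $z$ at least $1/(2h)$. Each has $z_k-y_k\ge z_k/2$, giving total room of at least one. A product with $y_k>1/2$ is not available.

Raise available products to $z_k$ one at a time, the last possibly in part, until share $x^*(I)$ has been added. Give each a certificate for $z_k$ with level at least $\ell-2h$, using Proposition 2(i).

The raised products have total $z$ at most $2x^*(I)+1\le3$. They previously held share at most $6h$. Their levels fall by at most $2+3h\le3$, which costs at most $18h$ on that share. The added share has level at least $\ell-2h$, which exceeds $q_i^*-4h$ for every $i\in I$. Total sales are again $X^*$, so the value is at least

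$$\Pi^*-5h-18h-7\delta\ge\Pi^*-24h.$$

In both cases, the definition of $\Pi^\circ$, or (∗) if a provisional certificate is used, gives $\Pi^\circ\ge\Pi^*-25h$. Q.E.D.

### Proof of Theorem 2

**The instances.** Take $\epsilon_0=2^{-36}$, and set

$$M=2^{-18}/\epsilon,\qquad \nu=\lfloor\min\{n,D,M\}\rfloor,\qquad r=\lfloor M/\nu\rfloor,$$

$$R=\frac1{128\nu},\qquad \sigma=\frac1{8\nu},\qquad g=\frac Rr,\qquad \zeta=\frac\epsilon3.$$

Then $M/2\le\nu r\le M$ and $g\ge1792\epsilon$. Define

$$V(s)=\begin{cases}(R/\sigma)(2-s/\sigma),&0\le s\le\sigma,\\ R/s,&\sigma\le s\le1.\end{cases}$$

This function is strictly decreasing and $(\nu/2)$-Lipschitz. It has range $[R,1/8]$ and satisfies $sV(s)\le R$. Let $S$ be its extended inverse.

A *cell* is a pair $(j,k)$ with $1\le j\le\nu$ and $4r\le k<8\nu r$. It corresponds to the level interval $(kg,(k+1)g)$ of product $j$, and has *weight* $\omega_k=S(kg)=r/k\le1/4$. The total weight of all cells is

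$$W=\nu r\sum_{k=4r}^{8\nu r-1}\frac1k\ge\nu r\ln(2\nu).$$

Mark each cell independently with probability $\pi=1/(28W)$. Let $\phi_j(v)=v+\frac12\operatorname{dist}(v,g\mathbb Z)$ on the marked intervals of product $j$, and $\phi_j(v)=v$ elsewhere. This map preserves every cell, has slopes in $[1/2,3/2]$, and satisfies $0\le\phi_j(v)-v\le g/4$.

Set $V_j=\phi_j\circ V$ for $j\le\nu$, $V_j(s)=\zeta(2-s)$ for $j>\nu$, and $\Lambda(s)=\zeta s$. These correspond to $C_j'=-V_j$ and $C_0'(s)=-\zeta(1-s)$. Since $\zeta\le R$ and $\nu\le D$, Assumptions 1 and 2 hold.

**The optimal profit.** Call a marked cell *good* if its product has no other marked cell and all other marked cells have total weight at most $1/2$. By a union bound and Markov's inequality, a cell that is marked fails to be good with conditional probability at most

$$8\nu r\pi+2\pi W\le\frac{8/\ln2+2}{28}<\frac12.$$

The good cells have total weight at most $3/4$. Give product $j$ the share $r/(k+1/2)\in[\omega_k/2,\omega_k]$ if $(j,k)$ is good. Give share $\sigma$ to every other product $j\le\nu$, and zero to the rest. Total sales are at most $3/4+1/8$.

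A product with a good cell contributes at least $R+g\omega_k/8$ to $\Pi$. Every other product $j\le\nu$ contributes $R$. Hence

$$\mathbb E\,\Pi^*\ge\nu R-\zeta+\frac g8\cdot\frac{\pi W}2=\nu R-\zeta+\frac g{448}.\tag{7}$$

**The information in one experiment.** Fix margins $m$. Let $\lambda^0$ and $x^0$ be the multiplier and demand in the model with no marks. For $j\le\nu$,

$$S(q)\le S_j(q)=S(\phi_j^{-1}(q))\le S(q-g/4).$$

The definition in Lemma 1(i) therefore gives $\lambda^0\le\lambda(m)\le\lambda^0+g/4$.

*Reveal* the status of every cell $(j,k)$ whose interval meets $[m_j+\lambda^0,\ m_j+\lambda^0+g/4]$. The choice of these cells depends only on $m$. Their statuses determine each $S_j$ on that interval, and so determine $\lambda(m)$ and the entire observation.

At most two cells of each product are revealed. For each of them, $x_j^0\ge S((k+1)g)\ge\omega_k/2$. One experiment thus reveals total weight at most $4\sum_{j\le\nu}x_j^0\le4$.

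**The profit of a policy.** Treat the recommendation as experiment $T+1$. Let $G$ be $g/4$ times the total weight of the distinct marked cells revealed. Condition on the policy's randomness and on all earlier revelations. The next prices are then fixed, and each unrevealed cell is still marked with probability $\pi$. Therefore

$$\mathbb E\,G\le\frac g4\cdot\pi\cdot4(T+1)=\frac{g(T+1)}{28W}.\tag{8}$$

At the recommended prices, a product $j\le\nu$ can have $x_jV_j(x_j)>R$ only if $V(x_j)$ lies in a marked cell $(j,k)$. In that case $0<x_j<\omega_k$, and $V_j(x_j)=m_j+\lambda(m)$ lies in the same cell. The cell is therefore revealed, and the excess over $R$ is at most $g\omega_k/4$. By Lemma 1(ii), the profit is at most $\nu R+2\zeta+G$.

The policy succeeds with probability at least $1/2$ on each instance, and $G\ge0$. Using (7),

$$\mathbb E\,G\ge\tfrac12\,\mathbb E\,(\Pi^*-\epsilon-\nu R-2\zeta)^+\ge\tfrac12\Big(\frac g{448}-2\epsilon\Big)\ge\frac g{1792}.$$

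Comparison with (8) gives $T+1\ge W/64\ge M\ln(2\nu)/128$.

Finally, $\epsilon\le\epsilon_0$ implies $M\ge\epsilon^{-1/2}$. Thus $2\nu\ge\max\{2,\sqrt\kappa\}$, and $(2\nu)^3\ge1+\kappa$. We obtain

$$T+1\ge\frac{M\ln(1+\kappa)}{384}.$$

Since $M=2^{-18}/\epsilon\ge2^{18}$, the right side exceeds two, and the theorem follows. Q.E.D.
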